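# Coverage accuracy of bootstrap intervals with plug-in bandwidths: lower bounds, and what recomputing the bandwidth achieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bootstrap confidence intervals for the mean of a kernel density estimator at the optimal bandwidth, when that bandwidth is estimated by a plug-in rule. Hall and Kang (2001) found little theoretical reason to recompute the bandwidth in each resample. We show that this conclusion does not extend to coverage accuracy.

For the local rule we assume a smooth kernel with $K''(0)<0$, a $C^4$ density with $f$, $f''$ and $f^{(4)}$ nonzero at the point of interest, and a pilot bandwidth between $n^{-1/5+\delta}$ and $n^{-\delta}$. An equal-tailed percentile-$t$ interval that holds the bandwidth fixed then undercovers by at least a multiple of $n^{-12/35}$. With the bandwidth recomputed and the usual pilot, the error is $O(n^{-4/9})$.

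No one-sided limit that agrees to first order with the oracle limit has coverage error $o(n^{-2/5})$ uniformly over a $C^4$ neighborhood. With a small pilot, sufficiently many bootstrap iterations with recomputed bandwidths attain $O(n^{-2/5+\varepsilon})$.

For the global rule, under slightly stronger conditions than Hall and Kang's and with nonzero leading constants, recomputation increases two-sided coverage error by a power of $n$. After a simple correction it decreases that error by a power of $n$.

*Key words and phrases.* Bandwidth choice, coverage error, Edgeworth expansion, iterated bootstrap, kernel methods, minimax lower bound.

## 1. Introduction

A bootstrap method can be judged by how closely it reproduces a sampling distribution, or by how closely its confidence intervals attain their nominal coverage. The second criterion averages the bootstrap's error over samples, and so can be more forgiving than the first. For a Studentized mean, under the usual conditions, both errors are of order $n^{-1}$ [Hall (1992a)]. This article concerns a problem in which the two criteria rank bootstrap methods differently.

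Let $\hat f(x|h)$ be a kernel density estimator and $\hat h$ a plug-in estimator of the optimal bandwidth $h_0$. We want a confidence interval for $\mu=E\hat f(x|h_0)$. In each resample one may either keep $\hat h$ or compute its bootstrap version $\hat h^*$. Hall and Kang (2001) compared the two bootstrap distributions and concluded that recomputation is hard to justify, for both local and global rules. They noted that it might help if the local pilot estimator were undersmoothed, and observed in simulations that it tends to raise coverage.

We determine how far these findings can be taken. For the local rule, under the assumptions in the abstract, the negative conclusion about distributions can be strengthened. Neither bootstrap approximates the distribution at a rate better than $n^{-6/25}$, and undersmoothing does not separate them.

The conclusion fails for coverage. With the usual pilot, of size $n^{-1/9}$, recomputation reduces two-sided coverage error from order $n^{-4/15}$ to $O(n^{-4/9})$. If the bandwidth is held fixed, no admissible pilot gives an order better than $n^{-12/35}$. The reason is that the recomputed bootstrap estimates the effect of bandwidth selection inconsistently, but almost without bias.

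For one-sided intervals we find the best possible exponent among limits that are correct to first order. No such limit can beat $n^{-2/5}$ uniformly over a $C^4$ neighborhood. The iterated bootstrap comes within a factor $n^\varepsilon$ of this bound if it recomputes the bandwidth. If it does not, iteration leaves the rate at $n^{-6/25}$.

The global rule behaves differently. With $\hat h$ held fixed, two-sided coverage error is generally of order $n^{-3/5}$. Recomputation generally makes it larger, because ties in the resample bias $\hat h^*$. Subtracting one known constant removes this bias and gives an error of smaller order than $n^{-3/5}$.

Coverage expansions for deterministic bandwidths were given by Hall (1992b) and Calonico, Cattaneo and Farrell (2018). Neumann (1995) studied coverage with data-driven bandwidths in regression, and Armstrong and Kolesár (2018) widen intervals to allow for a search over bandwidths. The closest later work is that of Imai and Nishiyama (2022). They showed that a global plug-in bandwidth with a pilot kernel of high order alters the estimator's distribution at order $n^{-3/5}$. The constant in our (3.9) agrees with their expansion. We know of no earlier coverage expansions for bootstrap intervals with recomputed plug-in bandwidths, and of no lower bound on coverage error for the target $\mu$.

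Section 2 defines the methods, Section 3 states the results, and Section 4 proves them.

## 2. Methodology

### 2.1. The estimator and its target

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$ with density $f$. Fix $x$ with $f(x)>0$ and put
$$\hat f(x|h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \mu=E\hat f(x|h_0),\qquad \sigma_0^2=\operatorname{var}\hat f(x|h_0).$$
Throughout, $K$ is a symmetric, compactly supported, infinitely differentiable probability density, $\kappa=\int K^2$ and $\kappa_2=\int u^2K(u)\,du$. Pilot bandwidths are deterministic. The standard Normal distribution function and density are $\Phi$ and $\phi$. Statistics may be given arbitrary values on the negligible events where they are undefined.

### 2.2. The local rule

Here
$$h_0=\Big\{\frac{\kappa f(x)}{n\kappa_2^2f''(x)^2}\Big\}^{1/5},\qquad \hat h=\Big\{\frac{\kappa\hat f(x|h_1)}{n\kappa_2^2\hat f''(x|h_2)^2}\Big\}^{1/5}.$$
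Condition **(L)** is that $f$ has four continuous derivatives near $x$, $f''(x)\ne0$, $h_1\asymp n^{-1/5}$, and $n^{-1/5+\delta}\le h_2\le n^{-\delta}$ for some $\delta>0$.

### 2.3. The global rule

Let $J=\int(f'')^2$ and $h_0=\{\kappa/(n\kappa_2^2J)\}^{1/5}$. The selector $\hat h$ replaces $J$ by $|\hat J|$, where
$$\hat J=\frac1{n(n-1)h_3^5}\sum_{i\ne j}L^{(4)}\Big(\frac{X_i-X_j}{h_3}\Big).$$
Condition **(G)** has three parts:

- $f$ is compactly supported and has eight bounded derivatives.
- $L$ is a symmetric, compactly supported kernel of order six with six bounded derivatives.
- $C^{-1}n^{-1/9}\le h_3\le Cn^{-1/12}$ for some $C$.

These are Hall and Kang's conditions, with two more derivatives for $L$.

Let $\hat J^*$ be the value of $\hat J$ in a resample. Since resamples contain ties, $E(\hat J^*|\mathcal X)=(1-n^{-1})\hat J+L^{(4)}(0)/(nh_3^5)$. We therefore also consider the bandwidth $\hat h^\dagger$ obtained from
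$$\hat J^\dagger=\hat J^*-L^{(4)}(0)/(nh_3^5).$$

### 2.4. Bootstrap intervals

Define
$$\hat\sigma(x|h)^2=\frac1{(nh)^2}\sum_iK^2\Big(\frac{x-X_i}h\Big)-\frac1n\Big\{\frac1{nh}\sum_iK\Big(\frac{x-X_i}h\Big)\Big\}^2.\tag{2.1}$$
Hall and Kang's variance estimator has the convolutions $K^2*K$ and $K*K$ in place of $K^2$ and $K$. All our results hold for either version.

With asterisks denoting resample quantities, put
$$T=\frac{\hat f(x|\hat h)-\mu}{\hat\sigma(x|\hat h)},\qquad T^*=\frac{\hat f^*(x|\hat h)-\hat f(x|\hat h)}{\hat\sigma^*(x|\hat h)},\qquad U^*=\frac{\hat f^*(x|\hat h^*)-\hat f(x|\hat h)}{\hat\sigma^*(x|\hat h^*)}.$$
The last two correspond to Hall and Kang's $T_1^*$ and $U_2^*$. Let $U^\dagger$ be $U^*$ with $\hat h^\dagger$ in place of $\hat h^*$.

Let $\hat q(z)$ be the exact conditional $\Phi(z)$-quantile of one of these bootstrap statistics. The coverage of the one-sided interval, and the coverage error of the equal-tailed interval, are
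$$p(z)=\Pr\{T\le\hat q(z)\},\qquad \mathcal E(z)=\Pr\{\hat q(-z)\le T\le\hat q(z)\}-\{2\Phi(z)-1\},$$
the latter for $z>0$. Subscripts $T$, $U$ and $\dagger$ identify the bootstrap statistic.

Iteration is by prepivoting [Beran (1987); Hall and Martin (1988)]. For a distribution $P$, let $\theta(P)$ and $\operatorname{se}(P)$ be $\hat f(x|\hat h)$ and $\hat\sigma(x|\hat h)$ with all sample averages, including those in $\hat h$, replaced by $P$-integrals. Let $P'$ be the empirical distribution of $n$ draws from $P$, and set
$$\pi_0(P,\vartheta)=\Phi\Big\{\frac{\theta(P)-\vartheta}{\operatorname{se}(P)}\Big\},\qquad \pi_{k+1}(P,\vartheta)=\Pr\{\pi_k(P',\theta(P))\le\pi_k(P,\vartheta)\mid P\}.$$
If $F_1$ is the empirical distribution of $\mathcal X$, the $k$-fold bootstrap interval is the half-line
$$I_k(z)=\{\vartheta:\pi_k(F_1,\vartheta)\le\Phi(z)\}.$$

## 3. Main theoretical results

### 3.1. The local rule with one level of resampling

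Put $\lambda=h_0/h_2$, $s=\operatorname{sgn}f''(x)$ and
$$a_n=-\frac{2\kappa_2K''(0)}{5\kappa}\lambda^3,\qquad b_n=-\frac{\kappa_2f^{(4)}(x)}{5f''(x)}h_2^2,\qquad v_n=\frac{4\kappa_2^2\int(K'')^2}{25\kappa}\lambda^5.$$

**Theorem 3.1** (Local rule). *Assume* (L). *Uniformly in $y$,*
$$\Pr(T^*\le y|\mathcal X)-\Pr(T\le y)=\phi(y)\{sb_n+a_n(y+\tfrac12s)\}+o_p(h_2^2+\lambda^3),\tag{3.1}$$
$$\Pr(U^*\le y|\mathcal X)-\Pr(T\le y)=\phi(y)\{sb_n+a_nyN_n\}+o_p(h_2^2+\lambda^3),\tag{3.2}$$
*where $N_n$ is asymptotically Normal with mean $0$ and variance $\kappa^{-1}\int u^2K'(u)^2du$. For fixed $z$,*
$$p_T(z)=\Phi(z)-\phi(z)\{sb_n+a_n(z+\tfrac12s)\}+o(h_2^2+\lambda^3),\tag{3.3}$$
$$p_U(z)=\Phi(z)-s\phi(z)(b_n+\tfrac12a_nz^2)+o(h_2^2+\lambda^3),\tag{3.4}$$
$$\mathcal E_T(z)=-z\phi(z)(b_n^2+2a_n)+o(h_2^4+\lambda^3),\tag{3.5}$$
$$\mathcal E_U(z)=-z\phi(z)\{b_n^2+\tfrac14(6-z^2)v_n\}+o(h_2^4+\lambda^5).\tag{3.6}$$
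*If $h_2\asymp n^{-1/9}$ then also*
$$p_U(z)-p_T(z)=a_n\phi(z)\{z-\tfrac12s(z^2-1)\}+o(n^{-4/15}).\tag{3.7}$$

**Corollary 3.1** (Bounds over all pilots). *Assume* (L), *$K''(0)<0$ and $f^{(4)}(x)\ne0$.*

(a) *For both bootstraps, the Kolmogorov distance from the law of $T$ is of exact order $h_2^2+\lambda^3$ in probability. If $0<z_1<z_2$, then $\max_j|p(z_j)-\Phi(z_j)|$ has the same exact order. This order is at least $n^{-6/25}$.*

(b) *$-\mathcal E_T(z)\asymp h_2^4+\lambda^3$. This order is at least $n^{-12/35}$, and equals $n^{-4/15}$ when $h_2\asymp n^{-1/9}$.*

(c) *$\mathcal E_U(z)=O(n^{-4/9})$ when $h_2\asymp n^{-1/9}$. If $z^2<6$, which includes all levels up to $98.5\%$, no pilot satisfying* (L) *gives a smaller order.*

(d) *The coverage statements for $T^*$ in* (a) *and* (b) *hold for any critical points satisfying $\Pr\{|\hat q(z)-z|>n^{-2/5+\varepsilon}\}=O(n^{-1})$ for all $\varepsilon>0$ and all $z$. These include the Normal critical points and every fixed number of bootstrap iterations with $\hat h$ held fixed.*

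**Remark 3.1** (Why coverage improves). Extra observations near $x$ change $\hat h$, and hence the bias of $\hat f$. When $K''(0)<0$ the change reinforces the original fluctuation, inflating the variance of $T$ by about $2a_n$. This effect is proportional to the slope of $E\hat f(x|h)$ in $\log h$.

The recomputed bootstrap substitutes the slope of $\hat f(x|h)$ itself, whose noise is of the same order as its mean. That produces $N_n$ in (3.2). The part of the noise uncorrelated with $T$ averages out of the coverage probability, and the correlated part cancels between the two endpoints. Part (d) does not cover critical points corrected analytically for this effect.

**Remark 3.2** (Comparison with Hall and Kang's expansions). The orders $h_2^2$ and $\lambda^3$ were identified by Hall and Kang, but Theorem 3.1 disagrees with their (3.6)–(3.8) in three respects.

- Given $\mathcal X$, the statistic $T^*$ has a fixed bandwidth, so its distribution has no $\lambda^3$ term.
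- The $\lambda^3$ term for $U^*$ has a random coefficient. This is why undersmoothing does not favor $U^*$ in part (a).
- The coefficients for $T$ differ. One source is that their term $\Delta\hat f_1$ changes sign between their (5.9) and (5.14).

Our proofs do not use those expansions.

**Remark 3.3** (Recomputation raises coverage). Suppose $K''(0)<0$ and $h_2\asymp n^{-1/9}$. By (3.5) and (3.6), recomputation raises two-sided coverage for large $n$. By (3.7), it raises the coverage of both one-sided intervals when $\sqrt2-1<z<\sqrt2+1$, that is, at levels between about $66.1\%$ and $99.2\%$. At higher levels it lowers one of them.

This gives an asymptotic form of the tendency that Hall and Kang observed at the $95\%$ level. The approach to the limit can be slow, since $\lambda\asymp n^{-4/45}$. In their tables, where $n\le400$, the recomputed intervals overcover, whereas the small limiting error in (3.6) is negative.

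### 3.2. The best exponent for one-sided intervals

Let $f$ satisfy (L), and fix a compact neighborhood of $x$ on which $f$ is positive and $C^4$. Fix $0<\varepsilon_0<\frac12\min\{f(x),|f''(x)|\}$. Let $\mathcal F$ be the set of densities $g$ such that $g-f$ and its first four derivatives are continuous and bounded by $\varepsilon_0$ on that neighborhood. Write $\mu_g$ for the target under $g$, computed at the locally optimal bandwidth for $g$.

Call a confidence limit $\hat\mu$ *first-order correct* at $f$ if, under $f$,
$$\hat\mu=\hat f(x|h_0)-z\sigma_0+o_p(\sigma_0).\tag{3.8}$$

**Theorem 3.2** (Lower bound). *Let $f$ satisfy* (L). *Every confidence limit that is first-order correct at $f$ satisfies*
$$\liminf_{n\to\infty}\,n^{2/5}\sup_{g\in\mathcal F}\big|\Pr{}_g(\hat\mu\le\mu_g)-\Phi(z)\big|>0.$$

**Theorem 3.3** (Iteration with recomputed bandwidths). *Assume* (L). *There is an integer $k_0$, depending only on $\delta$, such that for each $k\ge k_0$ and $\varepsilon>0$,*
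$$\sup_{g\in\mathcal F}\,\sup_z\big|\Pr{}_g\{\mu_g\in I_k(z)\}-\Phi(z)\big|=O(n^\varepsilon h_2^2).$$
*The endpoint of $I_k(z)$ is first-order correct. In particular, $h_2=n^{-1/5+\delta}$ gives coverage error $O(n^{-2/5+3\delta})$.*

**Remark 3.4** (Sharpness). The minimax exponent among first-order correct limits is therefore $2/5$, compared with $6/25$ when $\hat h$ is held fixed. We have not shown that the factor $n^\varepsilon$ can be removed. Our $k_0$ grows as $\delta$ decreases, so Theorem 3.3 establishes attainability and is not a practical proposal.

### 3.3. The global rule

Put $\beta_n=L^{(4)}(0)/(5Jnh_3^5)$.

**Theorem 3.4** (Global rule). *Assume* (G). *For fixed $z>0$,*
$$\mathcal E_T(z)=z\phi(z)\,\frac{4\kappa_2f''(x)\{f^{(4)}(x)-J\}}{5\kappa J}\,h_0^3+o(n^{-3/5}),\tag{3.9}$$
$$\mathcal E_U(z)=z\phi(z)\,\beta_n+o(n^{-1}h_3^{-5}),\tag{3.10}$$
$$\mathcal E_\dagger(z)=z(3z^2-5)\phi(z)\,\kappa^{-1}f(x)h_0\beta_n+o(n^{-6/5}h_3^{-5}).\tag{3.11}$$

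**Remark 3.5** (Ordering of the three methods). Suppose the leading constants are nonzero. Under (G), the order of (3.10) lies between $n^{-7/12}$ and $n^{-4/9}$, and that of (3.11) between $n^{-47/60}$ and $n^{-29/45}$. Thus, over the whole pilot range, plain recomputation is worse than holding $\hat h$ fixed by a power of $n$, and corrected recomputation is better by a power of $n$. If $L^{(4)}(0)>0$, as holds when $L$ has a nonnegative Fourier transform, plain recomputation again raises two-sided coverage.

## 4. Derivations of theorems

Put $\eta=n^{-2/5}$ and $P\psi=\int\psi\,dP$. Call an event *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. Write $A\prec a$, or $A=O_\prec(a)$, if $\{|A|\le n^\varepsilon a\}$ is overwhelming for every $\varepsilon>0$.

These probabilities refer to the sample and all resamples jointly. By Markov's inequality, such bounds also hold conditionally on an earlier sample, outside an event of probability $O(n^{-C})$. We use the variance estimator (2.1) until Section 4.7.

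### 4.1. Preliminary lemma

In this subsection $X_1,\dots,X_n$ are independent draws from any distribution $P$. Call $\sum_i\psi(X_i)$ a *standard sum* if $P\psi=0$, $|\psi|\le\eta$ and $nP\psi^2\le1$.

A variable $Q$ has *size* $r$ if it is a linear combination of products of boundedly many standard sums, with coefficients of total variation at most $r$. Empty products are allowed, and the combination may be an integral. Rosenthal's and Hölder's inequalities give $\|Q\|_p\le C_pr$ for all $p$.

Let $Z=\sum_i\psi_0(X_i)$, where $P\psi_0=0$, $nP\psi_0^2=1$ and $|\psi_0|\le C\eta$, and put $\gamma=nP\psi_0^3$. Let $E_y$ denote expectation after all the sums are replaced by jointly Normal variables with the same covariances, conditionally on $Z=y$.

**Lemma 4.1.** *Suppose $Q$ has size $r$, where $\eta\le r\le n^{-c}$ for some $c>0$, and*
$$|Pe^{it\psi_0}|\le1-(Cn)^{-1}\min(t^2,\eta^{-2})\quad\text{for }|t|\le n.\tag{4.1}$$
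*Then for each $N\ge2$ and $\varepsilon>0$, uniformly in $y$,*
$$\begin{aligned}\Pr(Z+Q\le y)={}&\Phi(y)-\tfrac16\gamma(y^2-1)\phi(y)\\&+\sum_{j=1}^{N-1}\frac{(-1)^j}{j!}\frac{d^{j-1}}{dy^{j-1}}\{\phi(y)E_yQ^j\}+O\{n^\varepsilon(r\eta+r^N)\}.\end{aligned}\tag{4.2}$$
*The implied constant depends only on $C,c,N,\varepsilon$ and the degree of $Q$.*

*Proof.* Apply Esseen's smoothing inequality with cutoff $t_*=n^{-\varepsilon}/(r\eta)$, where we may suppose $\varepsilon$ small. Each $E_yQ^j$ is a polynomial in $y$ with coefficients $O(r^j)$. The approximant in (4.2) therefore has bounded derivative, and its Fourier–Stieltjes transform is negligible for $|t|\ge\log^2n$.

Let $|t|\le\log^2n$. Then
$$Ee^{it(Z+Q)}=\sum_{j<N}\frac{(it)^j}{j!}E(e^{itZ}Q^j)+O(|t|^Nr^N),$$
$$Ee^{itZ}=e^{-t^2/2}\{1+\tfrac16\gamma(it)^3\}+O\{\eta^2(t^4+t^6)\}.$$
Take standard sums $Y_1,\dots,Y_l$ and complex $u_j$ with $|u_j|\le1$. Taylor expansion shows that $\log E\exp(itZ+\sum u_jY_j)$ differs from its Normal counterpart by $O\{\eta(1+|t|)^3\}$. The Normal expectation is bounded, so by Cauchy's formula in the $u_j$ the same error bound holds for $E(e^{itZ}Y_1\cdots Y_l)$. Hence the two transforms differ by $O\{|t|(r\eta+r^N)\log^{C'}n\}$ in this range.

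For $\log^2n\le|t|\le t_*$ we use a device from the theory of $U$-statistics [Callaert, Janssen and Veraverbeke (1980)]. Let
$$m=\lceil n\max(t^{-2},\eta^2)\log^2n\rceil,$$
and form $Q'$ by deleting the first $m$ terms of every standard sum in $Q$. Each deleted part has $L^p$ norm $O\{(m/n)^{1/2}\}$, so
$$\|t(Q-Q')\|_p\le C_p\max(r,n^{-\varepsilon})\log n.$$
We may thus replace $e^{it(Q-Q')}$ by a Taylor polynomial of fixed degree, with expected error $O(n^{-2})$.

Now expand the powers of $Q-Q'$ into products of individual summands. Their total weight is at most a power of $n$. In each resulting term, all but boundedly many of $X_1,\dots,X_m$ occur only through $e^{it\psi_0(X_i)}$. By (4.1), its expectation is $O\{\exp(-c'\log^2n)\}$. Hence $Ee^{it(Z+Q)}=O(n^{-2})$ in this range, and the lemma follows. $\square$

### 4.2. Expansions common to both rules

Let $F_0=F$, and let $F_{i+1}$ be the empirical distribution of $n$ draws from $F_i$. For $|t|\le1$ define
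$$K_t(y)=\frac1{h_0e^t}K\Big(\frac{x-y}{h_0e^t}\Big),\qquad \sigma_P(t)^2=n^{-1}\{PK_t^2-(PK_t)^2\}.$$
Suppose $\chi$ is bounded by $C/h_0$ and supported within $Ch_0$ of $x$. Bernstein's inequality, applied at each level, gives $(F_i-F)\chi\prec\eta$. A polynomially fine grid makes such bounds uniform in $t$. Together with Taylor expansion of $f$, this gives
$$\begin{gathered}(F_i-F)K_t\prec\eta,\qquad FK_t-f(x)=\tfrac12\kappa_2h_0^2e^{2t}f''(x)+o(\eta),\\ \frac{\sigma_{F_i}(t)}{\sigma_F(t)}-1\prec\eta,\qquad \sigma_F(t)^2=\frac{\kappa f(x)}{nh_0}\{e^{-t}+o(1)\}.\end{gathered}\tag{4.3}$$
These relations may be differentiated any fixed number of times in $t$. For the second, note that each derivative of $K_t$ is symmetric about $x$ and integrates to zero.

*Verification of (4.1).* Take $P=F_i$ and $\psi_0=(K_\tau-PK_\tau)/\{n\sigma_P(\tau)\}$, with $|\tau|\le1$. Since $P(K_\tau=0)\ge\frac12$ on an overwhelming event,
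$$1-|Pe^{iuh_0K_\tau}|^2\ge\tfrac12P\{1-\cos(uh_0K_\tau)\}.$$
For $P=F$, a change of variable on an interval where $K'\ne0$ bounds the right side below by $ch_0\min(u^2,1)$. The function $\{1-\cos(uh_0K_\tau)\}/\min(u^2,1)$ is bounded and nonnegative. Chernoff's inequality and a grid therefore extend the lower bound to each $F_i$, uniformly in $|u|\le n$ and $\tau$, on an overwhelming event. In (4.1) we have $|u|\asymp|t|\eta$ and $h_0\eta^2\asymp n^{-1}$, so (4.1) follows.

*The two stages.* Put $\hat\tau=\log(\hat h/h_0)$. We treat the sample and resample together by setting
$$(P,P',\tau)=(F_0,F_1,0)\ \text{ at stage 0},\qquad (P,P',\tau)=(F_1,F_2,\hat\tau)\ \text{ at stage 1}.$$
Let $h_0e^{\tau+\rho}$ be the bandwidth used with $P'$. Thus $\rho=\hat\tau$ for $T$, $\rho=0$ for $T^*$, and $\rho=\log(\hat h^*/\hat h)$ for $U^*$. Define
$$Z(t)=\frac{(P'-P)K_{\tau+t}}{\sigma_P(\tau+t)},\qquad m(t)=\frac{P(K_{\tau+t}-K_\tau)}{\sigma_P(\tau+t)}.$$
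Put $Z=Z(0)$, and write $Z_j$ and $m_j$ for the $j$th derivatives at $0$. Given $P$, $Z(t)$ has variance one for every $t$. Hence
$$\operatorname{cov}(Z,Z_1)=0,\qquad \operatorname{cov}(Z,Z_2)=-\omega,\qquad\text{where }\omega=\operatorname{var}Z_1.\tag{4.4}$$

At either stage the Studentized statistic is
$$W=\{Z(\rho)+m(\rho)\}\,\sigma_P(\tau+\rho)/\sigma_{P'}(\tau+\rho).$$
Moreover $\sigma_{P'}(\tau)^2/\sigma_P(\tau)^2=1+S-Z^2/n$, where $S=n(P'-P)\psi_0^2$ has size $O(\eta)$ and covariance $\gamma$ with $Z$. If $\rho\prec r$ at both stages, with $r$ as in Lemma 4.1, then (4.3) gives
$$W=Z+Q+O_\prec(r\eta+r^3),\qquad Q=\rho(m_1+Z_1)+\tfrac12\rho^2(m_2+Z_2)-\tfrac12ZS.\tag{4.5}$$

When the stages must be distinguished, a hat marks stage 1 and unmarked symbols refer to stage 0. By (4.3), $\hat m_j$ is within $O_\prec(r)$ of the $j$th derivative at $0$ of
$$F_1(K_t-K_0)/\sigma_F(t)=Z(t)+m(t)-Z\sigma_0/\sigma_F(t).$$
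Consequently
$$\hat m_j=M_j+O_\prec(r),\qquad M_j=m_j+Z_j-g_jZ,\tag{4.6}$$
where $g_j=2^{-j}+o(1)$ is deterministic. Similarly $\hat\gamma=\gamma+O_\prec(r\eta)$.

*From distributions to coverage.* For each rule we shall choose $d$ with $\eta\le d=O(r)$, put $e=rd+r^3$, and obtain at both stages
$$\Pr(W\le y\mid P)=\Phi(y)-\phi(y)\Pi(y)+O_\prec(e),\tag{4.7}$$
uniformly in $y$, with $\Pi$ a polynomial. At stage 1, Lemma 4.1 is applied conditionally, with $n^\varepsilon r$ in place of $r$. The remainder in (4.5) is absorbed because the approximant has bounded derivative.

The coefficients of $\hat\Pi$ will be $O_\prec(d)$. For fixed $z$ we shall have $\hat\Pi(z)=D_z+O_\prec(e)$, where $D_z$ is a stage 0 variable of size $O(d)$. Inverting (4.7) then gives
$$\hat q(z)=z+D_z+O_\prec(e).$$
Apply Lemma 4.1 with $N=3$ to $Z+Q-D_z$. Subtracting $D_z$ changes the $j=1$ term by $\phi(y)E_yD_z$ and the $j=2$ term by $O(rd)$. Therefore
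$$\Pr\{T\le\hat q(z)\}=\Phi(z)+\phi(z)\{E_zD_z-\Pi(z)\}+O_\prec(e),\tag{4.8}$$
and the same holds with strict inequality. It follows that
$$\mathcal E(z)=2\phi(z)\times\{\text{odd part in }z\text{ of }E_zD_z-\Pi(z)\}+O_\prec(e).\tag{4.9}$$
For $T^*$ we have $\rho=0$, so $D_z=\Gamma(z)$, where $\Gamma(z)=-\frac16\gamma(2z^2+1)$.

### 4.3. Proof of Theorem 3.1 and Corollary 3.1

Take $r=h_2^2+\lambda^{5/2}$ and $d=\lambda^3+\eta$. Since $\eta\asymp\lambda^2h_2^2$, we have $e=O(n^{-c}r^2)$ for some $c>0$.

Let $\chi_1=h_1^{-1}K\{(x-\cdot)/h_1\}$ and $\chi_2=h_2^{-3}K''\{(x-\cdot)/h_2\}$, and put $A_j=(P'-P)\chi_j/P\chi_j$. The variables $A_1$ and $A_2$ have sizes $O(\eta)$ and $O(\lambda^{5/2})$. For $T$ and $U^*$,
$$\rho=b+\tfrac15\log(1+A_1)-\tfrac25\log(1+A_2)=b+R+\tfrac54R^2+O_\prec(r\eta+r^3),\tag{4.10}$$
where $R=\frac15A_1-\frac25A_2$. At stage 0, $b=b_n+o(h_2^2)$. At stage 1, $\hat b=0$.

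Let $v=\operatorname{var}R$, and let $c_0,c_1,c_2$ be the covariances of $R$ with $Z,Z_1,Z_2$. At stage 0,
$$\operatorname{cov}\{A_2,Z(t)\}=\frac{F(\chi_2K_t)-F\chi_2\,FK_t}{n\sigma_F(t)F\chi_2}=\frac{K''(0)f(x)+o(1)}{nh_2^3\sigma_F(t)f''(x)},$$
and this may be differentiated in $t$. Since $\sigma_0\sim\kappa_2h_0^2|f''(x)|$, we obtain $m_1\to s$, $v=v_n+o(r^2)$, $c_2=O(d)$ and
$$c_0=sa_n+o(\lambda^3)+O(\eta),\qquad c_1=\tfrac12sa_n+o(\lambda^3)+O(\eta).\tag{4.11}$$

Passing to stage 1 changes the normalized moments in these formulas by $O_\prec(\eta)$. It changes the log bandwidth and the denominator $P\chi_2$ by $O_\prec(r)$. Hence
$$\hat c_j=c_j+O_\prec(rd),\qquad \hat v=v+O_\prec(r^3).\tag{4.12}$$

Substitute (4.10) into (4.5). By (4.4),
$$E_yR=c_0y,\qquad E_yZ_1=0,\qquad E_y(RZ_1)=c_1,\qquad E_yZ_2=-\omega y.$$
In terms of order $r^2$, treating $R$ as independent of $Z,Z_1,Z_2$ costs $O_\prec(rd)$. Thus, up to polynomials with coefficients $O_\prec(e)$,
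$$E_yQ=m_1(b+c_0y+\tfrac54v)+c_1+\tfrac12(b^2+v)(m_2-\omega y)-\tfrac12\gamma y^2,$$
$$E_yQ^2=(b^2+v)(m_1^2+\omega).$$
Lemma 4.1 now gives (4.7) with
$$\Pi(y)=\Gamma(y)+m_1(b+c_0y+\tfrac54v)+c_1+\tfrac12(b^2+v)(m_2+m_1^2y).\tag{4.13}$$
By (4.6) and (4.12), for $U^*$ we may take
$$D_z=\Gamma(z)+M_1(c_0z+\tfrac54v)+c_1+\tfrac12v(M_2+M_1^2z).\tag{4.14}$$

Subtracting the expansions at the two stages gives (3.1) and (3.2), with $N_n=-s(Z_1-g_1Z)$. Lindeberg's theorem applies to $N_n$, and its variance tends to
$$\kappa^{-1}\int(K+uK')^2=\kappa^{-1}\int u^2(K')^2.$$

For $T^*$ we have $E_zD_z-\Pi(z)=\Gamma(z)-\Pi(z)$, whose odd part is $-z\{m_1c_0+\frac12(b^2+v)m_1^2\}$. This gives (3.3) and (3.5). The $O(\eta)$ terms in (4.11) are negligible, since $h_2^4+\lambda^3\ge cn^{-12/35}$.

For $U^*$, use
$$E_zM_1=m_1-g_1z,\qquad E_zM_1^2=(m_1-g_1z)^2+\omega,\qquad E_zM_2=m_2-(\omega+g_2)z.$$
The terms in $m_1c_0$, $c_1$ and $\omega$ cancel exactly, leaving
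$$\begin{aligned}E_zD_z-\Pi(z)={}&-m_1b-\tfrac12m_2b^2-g_1(c_0+m_1v)z^2\\&+z\{v(\tfrac12g_1^2z^2-\tfrac54g_1-\tfrac12g_2)-\tfrac12m_1^2b^2\}.\end{aligned}$$
The first line is even in $z$ and gives (3.4). The second equals $z\{\frac18(z^2-6)v_n-\frac12b_n^2\}+o(r^2)$ and gives (3.6).

Finally, (4.8) shows that $p_U(z)-p_T(z)=\phi(z)\{E_zD_z-\Gamma(z)\}+O_\prec(e)$. When $h_2\asymp n^{-1/9}$, each of $\eta$, $v$ and $e$ is smaller than $\lambda^3$ by a power of $n$. Hence (3.7) follows from (4.14). $\square$

For the corollary, note that $a_n\asymp\lambda^3$, $|b_n|\asymp h_2^2$ and $v_n\asymp\lambda^5$, with $a_n,v_n>0$.

In (a), the two leading terms cannot cancel at two distinct nonnegative arguments, and $N_n$ has a continuous limit law. In (b), and in (c) when $z^2<6$, the two leading terms have the same sign. The three orders are minimized at $h_2\asymp n^{-3/25}$, $n^{-3/35}$ and $n^{-1/9}$, respectively.

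In (d), (4.7) shows that the change of critical points alters coverage by $O(n^{-2/5+\varepsilon})$, which is negligible. With $\hat h$ held fixed, Lemma 4.1 puts the Studentized statistic within $O_\prec(\eta)$ of Normality at every resampling level. By induction, each calibration moves the nominal level by $O_\prec(\eta)$, so iterated critical points satisfy the condition in (d). $\square$

### 4.4. Proof of Theorem 3.2

We perturb $f$ so that $E\hat f(x|h_0)$ moves, while the accompanying change in the optimal bandwidth keeps the target fixed. The change-of-measure step is of the kind used for bias–variance bounds by Low (1995) and Derumigny and Schmidt-Hieber (2023).

Choose smooth, compactly supported $\zeta_1,\zeta_2$ with $\int\zeta_j=\zeta_j(0)=0$ and
$$\textstyle\int K\zeta_1=1,\quad \zeta_1''(0)=0,\qquad \int K\zeta_2=0,\quad \zeta_2''(0)=1.$$
This is possible because the four linear functionals involved are independent. For $0\le u\le5/\kappa_2$ put
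$$g(y)=f(y)+\varepsilon_1h_0^4\,(\zeta_1+u\zeta_2)\{(x-y)/h_0\}.$$
For a small fixed $\varepsilon_1>0$ and all large $n$, we have $g\in\mathcal F$.

Now $g(x)=f(x)$ and $g''(x)=f''(x)+\varepsilon_1uh_0^2$. The optimal log bandwidth therefore changes by $-\frac25\varepsilon_1uh_0^2/f''(x)+o(h_0^2)$. By the differentiated form of (4.3),
$$\mu_g-\mu_f=\varepsilon_1h_0^4\{1-\tfrac25\kappa_2u+o(1)\},$$
uniformly in $u$. By continuity we can choose $u=u_n\to5/(2\kappa_2)$ so that $\mu_g=\mu_f$ exactly. The coverage event $A=\{\hat\mu\le\mu_f\}$ is then the same under both densities.

Let $\psi=(g-f)/f$ and $Y=\sum_i\psi(X_i)$. Under $f$ we have $EY=0$ and $EY^2=O(nh_0^9)=O(\eta^2)$. By orthogonality, the likelihood ratio $\prod_i\{1+\psi(X_i)\}$ differs from $1+Y$ by $O(\eta^2)$ in $L^2$.

By (3.8), the symmetric difference of $A$ and $\{Z\le z\}$ has probability $o(1)$ under $f$. The Cauchy–Schwarz inequality and the bivariate central limit theorem for $(Z,Y/\eta)$ give
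$$\Pr{}_g(A)-\Pr{}_f(A)=E\{YI(Z\le z)\}+o(\eta)=-\phi(z)\operatorname{cov}(Y,Z)+o(\eta).$$
Here $\operatorname{cov}(Y,Z)=\varepsilon_1h_0^4/\sigma_0\asymp\eta$. So at least one of the two coverages differs from $\Phi(z)$ by a fixed multiple of $\eta$. $\square$

### 4.5. Proof of Theorem 3.3

The usual argument for the iterated bootstrap needs consistent estimators of the Edgeworth coefficients, and (4.6) shows that the bootstrap does not supply them here. We use instead the fact that calibration lowers the degree of a polynomial error. This idea appears, for Normal models with nearly flat boundaries, in Shimodaira (2008).

All bounds below depend on the density only through the constants defining $\mathcal F$, so we continue to write $F$ for the sampled distribution. Keep $r=h_2^2+\lambda^{5/2}$, and choose $N=N(\delta)$ with $r^N=O(\eta)$.

Let $Y(P)$ be the vector with coordinates
$$(P-F)\,\partial_t^jK_t|_{t=0}/\sigma_0\quad(0\le j<N),\qquad \lambda^{-5/2}(P-F)\chi_2.$$
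For a pair $(P,P')=(F_i,F_{i+1})$ put $\xi=Y(P)$ and $V=Y(P')-Y(P)$. Bernstein's inequality gives $\xi,V\prec1$. It also shows that the conditional covariance matrix of $V$ is $\Sigma+O_\prec(\eta)$, where $\Sigma$ is its bounded, deterministic value at $i=0$. The coordinate $V_0$ has $\Sigma_{00}=1$.

In this subsection $E_y$ refers to $V\sim N(0,\Sigma)$ given $V_0=y$, with $\xi$ fixed. Polynomials have deterministic coefficients and degrees bounded in $n$. We say a polynomial is $O(a)$ if its coefficients are.

**Claim.** For every $k$ there is a polynomial $Q_k=O(r)$ such that, for every $i$,
$$\pi_k(P',\vartheta)=\Phi\{V_0+Q_k(\xi,V)\}+O_\prec(h_2^2)\tag{4.15}$$
holds with $\vartheta=\theta(P)$, and also with $\vartheta=\mu$ when $i=0$.

Consider $k=0$. As in (4.10), the logarithm of the bandwidth at $P$, relative to $h_0$, is within $O_\prec(\eta)$ of an $O(r)$ polynomial in $Y(P)$. Expand $PK_t$, $P'K_t$ and $\sigma_0/\sigma_F(t)$ to order $N$ in $t$ using (4.3), and substitute these polynomials. This gives (4.15) for $\vartheta=\theta(P)$. The case $\vartheta=\mu$ follows from $\theta(F)-\mu=O(\sigma_0h_2^2)$.

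Suppose (4.15) holds for $k$. Define a polynomial $\Pi_k=O(r)$ by
$$\phi(y)\Pi_k(\xi,y)=\sum_{j=1}^{N-1}\frac{(-1)^{j-1}}{j!}\,\partial_y^{j-1}\{\phi(y)E_yQ_k(\xi,V)^j\}.\tag{4.16}$$
By Hölder's inequality, a change of $\Delta$ in $\Phi(y)$ changes $y^j\phi(y)$ by $O(\Delta^{1-\varepsilon})$. The remainder in (4.15) can therefore be absorbed, and Lemma 4.1 yields, uniformly in $y$,
$$\Pr\{\pi_k(P',\vartheta)\le\Phi(y)\mid P\}=\Phi(y)-\phi(y)\Pi_k(\xi,y)+O_\prec(h_2^2).\tag{4.17}$$
Apply (4.17) at level $i+1$, where $\xi$ becomes $\xi+V$, and evaluate it at $\pi_k(P',\vartheta)$. With $W_k=V_0+Q_k(\xi,V)$, this gives
$$\pi_{k+1}(P',\vartheta)=\Phi(W_k)-\phi(W_k)\Pi_k(\xi+V,W_k)+O_\prec(h_2^2).$$

Invert the Taylor series of $\Phi$ to order $N$. This gives a polynomial $\Theta(w,p)$, equal to $-p$ plus a multiple of $p^2$, such that $\Phi\{w+\Theta(w,p)\}$ differs from $\Phi(w)-\phi(w)p$ by at most $|p|^N$ times a polynomial in $|w|$ and $|p|$. The claim therefore holds for $k+1$ with
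$$Q_{k+1}=Q_k+\Theta\{W_k,\Pi_k(\xi+V,W_k)\}.$$

It remains to show that $\Pi_k$ becomes small. Suppose $\Pi_k=O(r^j)$ with $j\ge1$. Then
$$Q_{k+1}=Q_k-\Pi_k(\xi+V,V_0)+O(r^{j+1}).$$
Every term of (4.16) after the first changes by $O(r^{j+1})$. Hence
$$\Pi_{k+1}=\mathcal D\Pi_k+O(r^{j+1}),\qquad\text{where }(\mathcal D\Pi)(\xi,y)=\Pi(\xi,y)-E_y\Pi(\xi+V,y).$$
The operator $\mathcal D$ is bounded on polynomials of a given degree. It strictly lowers the degree in $\xi$, because the terms of highest degree cancel. So $\Pi_{k+l}=O(r^{j+1})$ once $l$ exceeds the degree of $\Pi_k$ in $\xi$.

Repeating this for $j=1,\dots,N-1$ gives a $k_0$, depending only on $N$, such that $\Pi_k=O(r^N)=O(\eta)$ for each $k\ge k_0$. The coverage bound is now (4.17) with $i=0$ and $\vartheta=\mu$.

Finally, (4.17) with $i=1$ shows that each calibration map converges uniformly to the identity, in probability. Together with (4.5), this gives (3.8). $\square$

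### 4.6. Proof of Theorem 3.4

Take $r=d=\eta$, so that $e=O(\eta^2)$. For signed measures define
$$H[\nu,\nu']=-\frac1{5Jh_3^5}\iint L^{(4)}\Big(\frac{y-y'}{h_3}\Big)\,d\nu(y)\,d\nu'(y').$$
Since $L^{(4)}$ is even and has an integrable Fourier transform,
$$H[\nu,\nu']=\int\{\nu(\cos u\cdot)\,\nu'(\cos u\cdot)+\nu(\sin u\cdot)\,\nu'(\sin u\cdot)\}\,\Omega(du),\tag{4.18}$$
where $\Omega$ has total variation $O(h_3^{-5})$. Also, $H[F,\nu]$ is the $\nu$-integral of a function converging uniformly to $-f^{(4)}/(5J)$.

Put $\Delta=P'-P$. By (4.18), $H[\Delta,\Delta]$ has size $O(n^{-1}h_3^{-5})=O(\eta)$. Splitting $P=F+(P-F)$ shows that $H[P,\Delta]$ has size $O_\prec(n^{-1/2}+n^{-1}h_3^{-5})$, which is $O_\prec(\eta)$.

We have
$$-(1-n^{-1})\hat J/(5J)=H[F_1,F_1]+\beta_n,$$
and likewise for $\hat J^*$ and $F_2$. Moreover $H[F,F]=-\frac15+O(h_3^6)$. Expanding the logarithm gives
$$\rho=b+2H[P,\Delta]+H[\Delta,\Delta]+O_\prec(\eta^2).$$
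At stage 0, $b$ is deterministic and $O(\eta)$. At stage 1, $\hat b=0$ for $U^*$ and $\hat b=\beta_n$ for $U^\dagger$.

Define signed measures by $\nu_0\psi=\operatorname{cov}(\Delta\psi,Z)$ and $\nu_1\psi=\operatorname{cov}(\Delta\psi,Z_1)$. They are the value and derivative at $t=\tau$ of
$$(K_t-PK_t)\,P/\{n\sigma_P(t)\},$$
and have total variation $O(n^{-3/5})$ on an overwhelming event. Put $c_j=2H[P,\nu_j]$ and $w_j=H[\nu_0,\nu_j]$.

Given $P$, the mean of $H[\Delta,\Delta]$ is $-\beta_n+O_\prec(n^{-1})$. Normal conditioning and (4.4) give, up to coefficients $O_\prec(\eta^2)$,
$$E_y\rho=b-\beta_n+c_0y+w_0(y^2-1),\qquad E_y(\rho Z_1)=c_1+2w_1y.$$
Thus (4.7) holds with
$$\Pi(y)=\Gamma(y)+m_1\{b-\beta_n+c_0y+w_0(y^2-1)\}+c_1+2w_1y.\tag{4.19}$$

We now evaluate the stage 0 constants. The measure $K_0F$ has mass $f(x)+o(1)$, while $(\partial_tK_t|_{t=0})F$ has mass $o(1)$. Both have bounded total variation and lie within $O(h_0)=o(h_3)$ of $x$. Using (4.3) and $\int f^{(4)}f=J$, we obtain
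$$m_1c_0=-\frac{2\kappa_2f''(x)\{f^{(4)}(x)-J\}}{5\kappa J}h_0^3+o(h_0^3),$$
$$w_j=-2^{-j}\kappa^{-1}f(x)h_0\beta_n+o(n^{-6/5}h_3^{-5}),\qquad j=0,1.\tag{4.20}$$
The odd part of $\Pi(z)$ is $z(m_1c_0+2w_1)$, and $w_1=o(n^{-3/5})$. With (4.9), this proves (3.9).

We next compare the two stages. For deterministic $\psi$ with $|\psi|\le1$, the argument for (4.3) and the bound $\hat\tau\prec\eta$ give $(\hat\nu_j-\nu_j)\psi\prec n^{-1}$, with constants not depending on $\psi$. Since the measures have bounded total variation on an overwhelming event, this bound may be integrated in (4.18). It follows that
$$H[F_1,\hat\nu_j-\nu_j]\prec n^{-1}+n^{-3/2}h_3^{-5},\qquad \hat w_j-w_j\prec n^{-8/5}h_3^{-5}.$$
Both bounds are $O(\eta^2)$. Hence $\hat c_j=c_j+C_j+O_\prec(\eta^2)$, where $C_j=2H[F_1-F,\nu_j]$ has size $O(\eta)$. We may therefore take
$$D_z=\Gamma(z)+M_1\{\hat b-\beta_n+(c_0+C_0)z+w_0(z^2-1)\}+c_1+C_1+2w_1z.$$

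Since $E_zC_j=2w_jz$ and $E_z(C_0Z_1)=2w_1$,
$$E_zD_z=\Gamma(z)+(m_1-g_1z)\{\hat b-\beta_n+c_0z+w_0(3z^2-1)\}+c_1+6w_1z.$$
The odd part of $E_zD_z-\Pi(z)$ is thus
$$z\{g_1(\beta_n-\hat b)-g_1w_0(3z^2-1)+4w_1\}.$$
Use (4.9), (4.20) and $g_1\to\frac12$. Taking $\hat b=0$ gives (3.10), and taking $\hat b=\beta_n$ gives (3.11). The remainder $O_\prec(n^{-4/5})$ is negligible because $n^{-6/5}h_3^{-5}\ge cn^{-47/60}$. $\square$

### 4.7. The alternative variance estimator

Let $\tilde\sigma_P(t)$ be the version of $\sigma_P(t)$ based on $K^2*K$ and $K*K$, and put $B(t)=\tilde\sigma_{F_1}(t)/\sigma_{F_1}(t)$. The functions $K^2*K-K^2$ and $K*K-K$ are even and integrate to zero. Hence $B-1\prec\eta$ and $B'\prec\eta$, and the same holds at every resampling level. This leaves (3.1), (3.2), Corollary 3.1(d) and the proof of Theorem 3.3 unchanged.

For the remaining statements, multiply $T$ and the bootstrap statistic by $B(\hat\tau)$, which does not alter the intervals. Then $T$ becomes the statistic treated above, and the bootstrap statistic becomes
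$$\{Z(\rho)+m(\rho)\}\,\frac{B(\hat\tau)}{B(\hat\tau+\rho)}\,\frac{\tilde\sigma_{F_1}(\hat\tau+\rho)}{\tilde\sigma_{F_2}(\hat\tau+\rho)}.$$
The middle factor is $1+O_\prec(r\eta)$. So (4.5) holds with $S$ replaced by the linear part of $\tilde\sigma_{F_2}^2/\tilde\sigma_{F_1}^2-1$ at $\hat\tau$. The conditional covariance of that linear part with $Z$ is a deterministic $O(\eta)$ quantity plus $O_\prec(r\eta)$.

Thus $D_z$ changes by a deterministic term $O(\eta)z^2$, which is the same for every bootstrap statistic. It is negligible in (3.3) and (3.4), cancels in (3.7), and, being even, does not enter (4.9). $\square$
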